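\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title[When is insurance good for an interdependent population?]{When Is Insurance Good for an Interdependent Population? A Sharp Pre-Screening Threshold under Constant Loss Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

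\begin{document}

\begin{abstract}
We ask whether an insurer that pre-screens its clients makes a population with interdependent risks safer or better off. We work in the mean-field model of Cohen, He, and Liu, with private risk aversion, a common effort cost $c$ and screening noise $\sigma$, and interdependence parameter $x$. The insurer offers a menu of linear contracts and selects its best equilibrium. Suppose that the loss variance $\lambda$ is constant, that $\sigma>0$, and that the mean loss satisfies two curvature conditions met by exponential and power laws. Then, for every distribution of risk aversion and every menu size, an optimal menu exists and strictly raises expected losses. The effect on total welfare is nonnegative for all these distributions and sizes if and only if the accuracy $\nu=\lambda/(c\sigma)^2$ reaches an explicit threshold. The same threshold holds under perfect competition. When uninsured effort prevents losses worth at least twice its cost, the condition is $\nu(1+\nu)\ge 2x/(1+x)$. If instead effort strictly reduces the variance, no accuracy suffices: for some populations, nearly optimal unrestricted menus cost every agent an arbitrarily large multiple of the insurer's profit. We also show, on an arbitrary network with observed types, that optimal contracts either reproduce a no-insurance equilibrium or leave some agents less protected than they would be in isolation.
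\end{abstract}

\maketitle

\noindent{\bf Keywords:} mean-field games, contract menus, cyber insurance, pre-screening, risk interdependence, social welfare

\noindent{\bf AMS Classification:} 91A16, 91B41, 91B43, 91B15, 91A65

\tableofcontents

\section{Introduction}

When one agent's security effort also protects others, agents invest too little. A long-standing hope for cyber insurance is that an insurer can correct this. The insurer pays the claims of many agents, and it can reward effort through discounts based on an audit. Coverage also weakens the incentive to protect oneself, however, and the resulting losses spread to agents who never signed a contract.

Cohen, He, and Liu \cite{CHL} introduced a mean-field model that contains both forces. They proved existence results, gave a condition for uniqueness of the agents' equilibrium, and studied menus of contracts numerically. Their discussion suggests that strong interdependence leads the insurer to raise the effort of the whole network, and that the accuracy of pre-screening governs how well it can do so. We determine what an optimizing insurer does to security and to welfare in the constant-variance case of their menu model. We also show that the conclusion about welfare breaks down when effort reduces the variance.

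{\bf Literature review.} Lelarge and Bolot \cite{LB} studied insurance as an incentive for network security. Hofmann \cite{Hof} and Pal et al.\ \cite{Pal} obtained positive results with compulsory participation and premium discrimination. Shetty et al.\ \cite{She} found that competitive insurers do not improve security.

The closest predecessor of \cite{CHL} is Khalili, Naghizadeh, and Liu \cite{KNL}. They show that insurance lowers the effort of a single agent, and they give conditions under which a monopolist raises the security of several interdependent agents of known types. Their insurer sells commitment: an agent's reservation utility is computed from the equilibrium that follows her refusal. In \cite{CHL}, and here, an agent who refuses takes the efforts of the others as given. Recent work treats contracts for heterogeneous crowds with spillovers \cite{ABE} and insurance menus under private information \cite{HL}. We are not aware of an earlier characterization of the screening accuracy at which insurance becomes socially beneficial.

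Several of our ingredients are classical. Segal \cite{Seg} showed that a principal with public offers is guided by externalities on reservation utilities, and Schlesinger and Venezian \cite{SV} studied a monopoly insurer's interest in the level of risk. The one-for-one crowding out of effort is that of Bergstrom, Blume, and Varian \cite{BBV}. The trade-off between incentives and noise is that of Holmstr\"om and Milgrom \cite{HM}. Our revenue formula is a version of the screening theory of Mussa and Rosen \cite{MR}, in the demand-profile form of Wilson \cite{Wil}.

{\bf Our contribution.} In the menu model, risk aversion is the only private information, and the insurer selects its best equilibrium. We obtain three results for it.

First, suppose that the loss variance is constant and that pre-screening is noisy. An optimal menu of any prescribed maximal size exists, with no uniqueness condition on the agents' equilibrium (Proposition~\ref{prop:exist}). If the elasticity of the marginal loss is nondecreasing, every optimal menu strictly raises expected losses, at every level of interdependence (Theorem~\ref{thm:security}). This holds even when the menu raises mean effort.

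Second, suppose again that the variance is constant and pre-screening is noisy, and let the reciprocal of the marginal loss reduction be convex. We find the exact accuracy at which insurance stops being able to lower total welfare, uniformly over populations and menu sizes (Theorem~\ref{thm:welfare}). This is our main result. If uninsured effort prevents losses worth at least twice its cost, the condition is
\begin{equation}\label{eq:intro}
\nu(1+\nu)\ \ge\ \frac{2x}{1+x},\qquad \nu=\frac{\lambda}{c^2\sigma^2}.
\end{equation}
It does not involve the mean loss function, and it is the same under perfect competition (Corollary~\ref{cor:comp}).

Third, if effort strictly reduces the variance and menus are unrestricted, then no such threshold exists. Even with perfect pre-screening, the harm to every agent can exceed any multiple of the insurer's profit (Theorem~\ref{thm:variance}).

Two further results concern other information structures. With observed types, a version of the negative result on security holds on every network (Theorem~\ref{thm:network}). If the screening noise is also private, an insurer can improve security as a by-product of price discrimination, even without interdependence (Proposition~\ref{prop:noise}).

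{\bf Economic implications of the accuracy threshold.} Under constant variance, the social value of pre-screening lies in allowing risk to be transferred at a small cost in protection. Condition \eqref{eq:intro} says when that cost is small enough. Within its range of validity it holds for every $x$ once $c\sigma\le\sqrt\lambda$, that is, once the audit error, valued at the cost of effort, is at most the standard deviation of the loss.

{\bf Methodological challenges and proof techniques.} The insurer's problem is not concave. Fully covered agents stop all effort and depend on the spillover, so the insurer may pay other agents to supply it. The type distribution is arbitrary, and the number of contracts may be constrained. We therefore avoid multipliers. We write revenue as a functional of the law of the risk transferred, and compare an optimal menu with a few global deformations that do not increase its size. Scaling down protection gives the security theorems. Scaling down the risk transferred, and separately truncating it, gives the welfare theorem.

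{\bf Organization.} Section~\ref{sec:network} introduces the contracts and treats networks with observed types. Section~\ref{sec:model} sets up the mean-field model with menus. Sections~\ref{sec:security} and~\ref{sec:welfare} concern security and welfare, and Section~\ref{sec:end} lists open questions. The longer proofs are in the appendix.

\section{Motivational Model: Observed Agents on a Network}\label{sec:network}

An agent has exponential utility with risk aversion $\gamma>0$. She chooses an effort $e\in[0,E_{\max}]$ at cost $ce$ and receives a \emph{spillover} $s\ge0$ from the others. Her \emph{protection} is $z=e+s$, and her loss is normal with mean $\mu(z)$ and variance $\lambda(z)$. The insurer observes $e$ plus an independent centered normal error of variance $\sigma^2$. The following assumption is in force throughout.

\begin{assumption}\label{ass:base}
The functions $\mu$ and $\lambda$ are $C^2$ on $[0,\infty)$. Moreover, $\mu'<0<\mu''$, and $\lambda$ is positive, convex, and nonincreasing.
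\end{assumption}

A contract $\kappa=(p,\alpha,\beta)\in\mathbb R\times[0,\alpha_{\max}]\times[0,1]$ charges the premium $p$, refunds $\alpha$ times the observed signal, and covers a fraction $\beta$ of the loss. We write $r=1-\beta$ and identify the outside option with the \emph{null contract} $(0,0,0)$. Unlike \cite{CHL}, we put no bounds on $p$, so the insurer may pay an agent to sign. The agent minimizes the certainty-equivalent cost
\begin{equation}\label{eq:CE}
\CE=p+(c-\alpha)e+r\mu(z)+\tfrac\gamma2R,\qquad R=r^2\lambda(z)+\alpha^2\sigma^2 .
\end{equation}
The insurer's expected profit from her is
\begin{equation}\label{eq:profit}
p-\alpha e-\beta\mu(z)=\CE-ce-\mu(z)-\tfrac\gamma2R .
\end{equation}
The cost \eqref{eq:CE} is convex in $e$. A positive effort can be optimal only if
\begin{equation}\label{eq:FOC}
\alpha+r|\mu'(z)|+\tfrac\gamma2r^2|\lambda'(z)|\ \ge\ c,
\end{equation}
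and equality in \eqref{eq:FOC} is sufficient for optimality.

In this section the agents are the points $\omega$ of a probability space, and $(\gamma,c,\sigma)$ are bounded measurable functions of $\omega$. The spillover is $s(\omega)=\int e(\omega')\,x(\omega,d\omega')$, where $x$ is a nonnegative kernel of bounded mass. This includes finite networks with weights $x_{ij}$ and $x_{ii}=0$, as well as graphons. Put
\[
H(z)=cz+\mu(z)+\tfrac\gamma2\lambda(z).
\]
We assume that $H$ has a minimizer $z^\circ=z^\circ(\omega)\le E_{\max}$ on $[0,\infty)$. It is the protection that the agent would choose in isolation. An uninsured agent chooses $z=s\vee z^\circ$, so $z\ge z^\circ$ in every equilibrium without insurance.

The insurer observes $\omega$ and measurably assigns a contract and an effort to each agent. Given $s$, the effort must be optimal under the contract, and the agent must weakly prefer the contract to the null contract.

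\begin{theorem}\label{thm:network}
In every profit-maximizing assignment, either the efforts form an equilibrium of the game without insurance, or a positive mass of agents has $z<z^\circ$. In particular, the insurer does not make some agents safer than in a no-insurance equilibrium while keeping all others as safe, unless its efforts are themselves such an equilibrium.
\end{theorem}

\begin{proof}
At an optimum the participation constraints bind. By \eqref{eq:profit}, the profit is then
\[
\E\Big[H(s\vee z^\circ)-H(z)+\tfrac\gamma2\big((1-r^2)\lambda(z)-\alpha^2\sigma^2\big)\Big].
\]
Multiply all efforts by $\rho\in(0,1)$, which multiplies $s$ and $z$ by $\rho$. Give agents with $e=0$ the terms $\alpha=r=0$. For the other agents, \eqref{eq:FOC} still holds at $\rho z$, so multiplying $(\alpha,r)$ by a factor in $(0,1]$ turns it into an equality. Reset the premiums so that participation binds. The new assignment is feasible, and the last term in the profit has not decreased. Optimality gives
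\[
\E[H(\rho z)-H(\rho s\vee z^\circ)]\ge\E[H(z)-H(s\vee z^\circ)].
\]
Let $\phi(z)=zH'(z)$, so that $\phi(z^\circ)=0$. Taking the left derivative at $\rho=1$ yields $\E\phi(z)\le\E\phi(s\vee z^\circ)$. If $z\ge z^\circ$ almost everywhere, then $z\ge s\vee z^\circ$. Since $\phi$ is strictly increasing on $[z^\circ,\infty)$, we obtain $z=s\vee z^\circ$ almost everywhere. This is the equilibrium condition without insurance.
\end{proof}

The theorem does not compare aggregate losses, and it says nothing about welfare or private information. For these questions we turn to the mean-field model.

\section{Mean-Field Model with a Contract Menu}\label{sec:model}

\subsection{The Agents' Equilibrium and the Insurer's Problem}

We use the menu model of \cite[Section 5]{CHL}.

\begin{assumption}\label{ass:mf}
\leavevmode
\begin{enumerate}
\item[(A1)] The parameters $c>0$ and $\sigma\ge0$ are common, and $\alpha_{\max}\ge c$. Risk aversion is private. Its law $\pi$, the \emph{population}, has compact support in $(0,\infty)$.
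\item[(A2)] The spillover is $s=x\,\E e$, where $x>0$.
\item[(A3)] There is $z_0\in(0,E_{\max})$ with $\mu'(z_0)=-c$.
\end{enumerate}
\end{assumption}

\begin{definition}
A \emph{menu} is a Borel set of contracts containing the null contract. Its \emph{size} is the number of its other contracts. An \emph{outcome} is a menu together with a random triple $(\gamma,\kappa,e)$ such that $\gamma\sim\pi$ and, almost surely, $(\kappa,e)$ minimizes \eqref{eq:CE} over the menu and $[0,E_{\max}]$, given $s=x\,\E e$. Its \emph{profit} $J$ is the expectation of \eqref{eq:profit}. For $K\in\{1,2,\dots,\infty\}$, an outcome is \emph{$K$-optimal} if it maximizes $J$ among outcomes whose menus have size at most $K$. The case $K=\infty$ imposes no restriction.
\end{definition}

This is the best-equilibrium criterion that \cite{CHL} uses for menus. Without insurance the equilibrium spillover is unique, because the mean best response is continuous and nonincreasing in $s$. The \emph{welfare effect} $\mathcal W$ of an outcome is $J$ plus the average reduction in the agents' costs \eqref{eq:CE} relative to that equilibrium. We write
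\[
t=\frac{x}{1+x},\qquad s_0=tz_0,\qquad k(z)=\frac{|\mu'(z)|}{c},\qquad D(z)=c(z-z_0)+\mu(z)-\mu(z_0).
\]
In every outcome, $s=t\,\E z$. The function $D\ge0$ is strictly convex and vanishes at $z_0$.

\subsection{Constant Variance}

\begin{assumption}\label{ass:const}
The variance $\lambda$ is constant, and $\sigma>0$. We call $\nu=\lambda/(c^2\sigma^2)$ the \emph{accuracy} of pre-screening.
\end{assumption}

Under this assumption an uninsured agent chooses $z=s\vee z_0$. Without insurance, everyone has protection $z_0$ and the spillover is $s_0$. Define the \emph{relief} of a contract as $Q=(\lambda-R)/2$. An agent's gain from the contract over the null contract has the form $\gamma Q-P$, where $P$ does not depend on $\gamma$ and moves one for one with $p$. By \eqref{eq:profit},
\begin{equation}\label{eq:J}
J=\E[P-D(z)]+D(s\vee z_0).
\end{equation}
If $s\le z_0$, the cost of the outside option exceeds its no-insurance value by $c(s_0-s)$. Hence
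\begin{equation}\label{eq:W}
\mathcal W=J+\E[\gamma Q-P]-ct\,\E[z_0-z]\qquad(s\le z_0).
\end{equation}

Let $\bar Q(z)$ be the largest relief among $\alpha\ge0$ and $r\in[0,1]$ with $\alpha+rck(z)=c$. It is continuous. Scaling down $(\alpha,r)$ in \eqref{eq:FOC} shows that $\bar Q$ is nonincreasing and that $Q\le\bar Q(z)$ whenever $z>s$. On $[0,z_0]$, and in a neighborhood of $z_0$, the maximum is attained at $r=k/(\nu+k^2)$, so
\begin{equation}\label{eq:Qbar}
\bar Q(z)=\frac\lambda2\Big(1-\frac1{\nu+k(z)^2}\Big),\qquad \bar Q'(z)=-\frac{\lambda k(z)|k'(z)|}{(\nu+k(z)^2)^2}<0 .
\end{equation}
An agent with zero effort needs no incentives and can receive the full relief $\lambda/2$. The frontier therefore jumps at the endogenous point $z=s$.

\begin{proposition}\label{prop:exist}
Under Assumptions~\ref{ass:mf} and~\ref{ass:const}, a $K$-optimal outcome exists for every $K$. Every such outcome satisfies $s<z_0$ and
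\begin{equation}\label{eq:key}
\E[zD'(z)]\le0 .
\end{equation}
\end{proposition}

\begin{proof}[Sketch of the proof]
We relax the problem to an optimization over laws of $(Q,z)$, which has a solution by compactness. Deforming a solution gives \eqref{eq:key} and shows that actual contracts attain its value. The full proof is in Appendix~\ref{app:exist}.
\end{proof}

\section{The Effect of Insurance on Security}\label{sec:security}

We use the following conditions separately. Each result states which one it needs.

\begin{assumption}\label{ass:curv}
\leavevmode
\begin{enumerate}
\item[(C1)] The elasticity $z\mu''(z)/|\mu'(z)|$ is nondecreasing.
\item[(C2)] The function $1/|\mu'|$ is convex on $[0,z_0]$.
\end{enumerate}
\end{assumption}

\begin{remark}
Both conditions hold for $\mu(z)=Ae^{-bz}$ and for $\mu(z)=A(1+bz)^{-d}$, with $A,b,d>0$. These are the two families of Gordon and Loeb \cite{GL}.
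\end{remark}

\begin{theorem}\label{thm:security}
Under Assumptions~\ref{ass:mf} and~\ref{ass:const}, every $K$-optimal outcome leaves a positive mass of agents with $z<z_0$. If {\rm(C1)} also holds, then
\[
\E\mu(z)>\mu(z_0).
\]
That is, expected losses are strictly larger than without insurance.
\end{theorem}

\begin{proof}[Sketch of the proof]
Condition (C1) converts \eqref{eq:key} into a comparison of losses, and noise rules out $z\equiv z_0$. The full proof is in Appendix~\ref{app:security}.
\end{proof}

\begin{remark}
Mean effort need not fall. Suppose that $K\ge2$ and $D(s_0)>cz_0/x$, which holds for an exponential $\mu$ with $z_0$ large. Let all agents have one $\gamma$, with $\gamma(\lambda/2-\bar Q(0))\ge D(s_0)$. By \eqref{eq:J}, an outcome with $s\le s_0$ earns at most $\gamma\lambda/2-D(s_0)$. Now cover everyone fully, leave no rent, and let a mass $z_0/(xE_{\max})$ receive $\alpha=c$ and exert $E_{\max}$, while the rest receive $\alpha=0$. Then $s=z_0$, and the profit is at least $\gamma\lambda/2-cz_0/x-o(1)$ as $E_{\max}\to\infty$. For large $E_{\max}$, every optimal outcome therefore has $s>s_0$. Mean effort rises, and by Theorem~\ref{thm:security} expected losses rise as well.
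\end{remark}

The restriction to private risk aversion matters.

\begin{proposition}\label{prop:noise}
Let $\lambda$ be constant and $K\ge2$. Modify Assumption~\ref{ass:mf} by making the pair $(\gamma,\sigma)$ private and allowing $x\ge0$. There is a population with two types for which every outcome with profit sufficiently close to the supremum has $\E\mu(z)<\mu(z_0)$.
\end{proposition}

In this example the insurer attaches a large discount coefficient to its cheap contract in order to deter a noisy, very risk-averse type. The extra effort is a side effect, and it occurs even when $x=0$. The proof is in Appendix~\ref{app:security}.

\section{The Effect of Insurance on Welfare}\label{sec:welfare}

\subsection{The Accuracy Threshold}

Insurance may still be worth having when it raises losses, because it relieves risk. Define
\begin{equation}\label{eq:nus}
\nu_1=\frac{\sqrt{1+8t}-1}{2},\qquad
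\nu_2=\min_{s_0<y\le z_0}\Big\{\frac{D(s_0)+ct(z_0-s_0)}{D(s_0)-D(y)}-k(y)^2\Big\},
\end{equation}
and put $\nu^*=\max\{\nu_1,\nu_2\}$. Note that $\nu_1(1+\nu_1)=2t$ and $t<\nu_1<1$.

\begin{theorem}\label{thm:welfare}
Suppose that Assumptions~\ref{ass:mf} and~\ref{ass:const} and condition {\rm(C2)} hold.
\begin{enumerate}
\item[(i)] If $\nu\ge\nu^*$, then $\mathcal W\ge0$ for every population, every $K$, and every $K$-optimal outcome.
\item[(ii)] If $\nu<\nu_1$, then there is a homogeneous population for which, for every $K$, every $K$-optimal outcome has $\mathcal W<0$.
\item[(iii)] If $\nu<\nu_2$, then there is a population with two types for which every $1$-optimal outcome has $\mathcal W<0$.
\end{enumerate}
Moreover, $\nu^*=\nu_1$ whenever
\begin{equation}\label{eq:return}
\mu(s_0)-\mu(z_0)\ge 2c(z_0-s_0).
\end{equation}
In that case, for each fixed $K$, the welfare effect is nonnegative for all populations if and only if \eqref{eq:intro} holds.
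\end{theorem}

\begin{remark}
The number $\nu_1$ controls the harm done by agents who reduce their effort, and $\nu_2$ the harm done by agents who abandon it. Without insurance, each agent exerts $z_0-s_0$ and thereby lowers her expected loss from $\mu(s_0)$ to $\mu(z_0)$. Condition \eqref{eq:return} says that this benefit is at least twice the cost.
\end{remark}

\begin{proof}[Sketch of the proof]
By \eqref{eq:W}, it is enough for (i) that the profit alone cover the external harm. The insurer could have scaled down all partial relief, and it could have withdrawn its zero-effort contracts. The fact that it did neither gives two lower bounds on profit, which add up to the harm when $\nu\ge\nu^*$. Parts (ii) and (iii) follow from expansions in a small risk aversion and a small mass of buyers, respectively. The full proof is in Appendix~\ref{app:welfare}.
\end{proof}

Call an outcome \emph{competitive} if, given $s$, each agent obtains her cheapest pair of a contract and an optimal effort among the pairs on which the insurer breaks even.

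\begin{corollary}\label{cor:comp}
Under the hypotheses of Theorem~\ref{thm:welfare}, all competitive outcomes of all populations have $\mathcal W\ge0$ if and only if $\nu\ge\nu^*$.
\end{corollary}

The proof is in Appendix~\ref{app:comp}.

\subsection{Effort-Dependent Variance}

We now drop Assumption~\ref{ass:const}. Neither (C1) nor (C2) is needed.

\begin{theorem}\label{thm:variance}
Suppose that Assumption~\ref{ass:mf} holds and that $\lambda'(z_0)<0$. Fix any $x>0$, $\sigma\ge0$, and $\Lambda>1$. There are a population and a number $\delta>0$ with the following properties, where $J^*>0$ is the supremum of profit over unrestricted menus.
\begin{enumerate}
\item[(i)] In every outcome with $J\ge J^*-\delta$, every agent's cost exceeds her no-insurance cost by more than $\Lambda J^*$. In particular, $\mathcal W<-(\Lambda-1)J^*$.
\item[(ii)] A single contract earns at least $(1-1/\Lambda)J^*$.
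\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of the proof]
An uninsured agent now exerts extra effort to reduce her variance. The insurer can replace that effort by a small amount of coverage. This earns a profit of second order in $\gamma$ and removes a spillover of first order. We choose a population in which most of the aggregate risk aversion belongs to agents who are offered only such contracts. The full proof is in Appendix~\ref{app:variance}.
\end{proof}

The computations in \cite{CHL} find little profit in enlarging a menu beyond two contracts. Theorem~\ref{thm:variance} shows that a small effect of additional contracts on profit is compatible with a very large effect of the menu on the agents.

\section{Conclusions and Future Outlook}\label{sec:end}

With private risk aversion, constant variance, and the stated curvature conditions, optimal insurance raises expected losses for every population. It is guaranteed not to lower welfare exactly when the accuracy of pre-screening is at least $\nu^*$. When effort reduces the variance, accurate pre-screening alone gives no such guarantee for unrestricted menus.

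Several questions remain open. We have not determined the effect on security in general when risk aversion is private and the variance depends on effort. In that setting it would also be useful to know whether a cap on the menu size restores a welfare threshold. Our welfare argument uses the fact that raising some agents' protection never lowers anyone's spillover. This can fail on a general network, where a threshold would presumably depend on the agents' positions. Finally, our results on menus use the best-equilibrium criterion, and the worst-equilibrium criterion of \cite{CHL} may lead to different thresholds.

\appendix
\section{Appendix}

Assumptions~\ref{ass:mf} and~\ref{ass:const} are in force in Appendices~\ref{app:exist}--\ref{app:comp}, except in the proof of Proposition~\ref{prop:noise}.

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

We first express revenue through the law of $Q$. For $a\in(0,1]$, put
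\[
b(a)=\max\{g:\pi([g,\infty))\ge a\},\qquad \underline b(a)=\min\{g:\pi((0,g])\ge a\}.
\]
Let $b(0)$ and $\underline b(0)$ be the largest and smallest points of the support of $\pi$. Set $B(a)=ab(a)$ and $A(a)=a\underline b(a)$. The function $B$ is upper semicontinuous, and $A$ is lower semicontinuous and nondecreasing. Since $b$ is nonincreasing,
\begin{equation}\label{eq:B}
B(a')-B(a)\le b(a)(a'-a)\qquad(a'\ge a).
\end{equation}
For a bounded random variable $Q$, define
\[
\Rev(Q)=\int_0^\infty B\big(\Pp(Q>q)\big)\,dq-\int_0^\infty A\big(\Pp(Q<-q)\big)\,dq .
\]
This functional is positively homogeneous. It does not decrease when negative values of $Q$ are moved toward $0$.

\begin{lemma}\label{lem:rev}
Every outcome satisfies $\E P\le\Rev(Q)$. Conversely, any bounded $Q$ can be coupled with $\gamma\sim\pi$ so that, for some function $T$ with $T(0)=0$, the value $Q$ almost surely maximizes $q\mapsto\gamma q-T(q)$, and $\E T(Q)=\Rev(Q)$.
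\end{lemma}

\begin{proof}
For $g\in\mathbb R$, let $u(g)$ be the supremum of $gQ-P$ over the menu, and let $T$ be the convex conjugate of $u$. Then $T(0)\le0$, and almost surely $T(Q)=P$ and $\gamma\in\partial T(Q)$. Hence $P\le\int_0^QT'(q)\,dq$. On $\{Q>q\}$ we have $\gamma\ge T'(q)$, so $T'(q)\le b(\Pp(Q>q))$ whenever this event has positive probability. In the same way, $T'(-q)\ge\underline b(\Pp(Q<-q))$. Fubini's theorem gives the inequality.

For the converse, make $Q$ and $\gamma$ comonotone. Let $T(0)=0$, let $T'(q)=b(\Pp(Q>q))$ for $q>0$, and let $T'(q)=\underline b(\Pp(Q<q))$ for $q<0$. Then $\gamma\ge T'(q)$ for $q<Q$, and $\gamma\le T'(q)$ for $q>Q$. This proves that $Q$ is a maximizer, and Fubini's theorem gives the identity.
\end{proof}

A \emph{plan} is a random pair $(Q,z)$ such that, with $s=t\,\E z$,
\[
s\le z\le s+E_{\max},\qquad -\tfrac12\alpha_{\max}^2\sigma^2\le Q\le\tfrac\lambda2,\qquad Q\le\bar Q(z)\ \text{ on }\{z>s\}.
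\]
Its \emph{value} is $V=\Rev(Q)-\E D(z)+D(s\vee z_0)$. Its \emph{size} is the number of values of $(Q,z)$ other than $(0,s\vee z_0)$. We fix $K$ and consider only plans of size at most $K$.

Each contract induces a unique effort, except when $(\alpha,r)=(c,0)$. Replacing the efforts of the buyers of such a contract by their average preserves the equilibrium. By strict convexity of $\mu$, it strictly raises profit unless those efforts were already equal. After this replacement, an outcome with at most $K$ contracts gives a plan with $V\ge J$, by \eqref{eq:J} and Lemma~\ref{lem:rev}.

To deform a plan we must restore the mean-field condition. For a bounded random variable $y\ge0$, let $s[y]$ be the fixed point of the contraction $s\mapsto t\,\E[y\vee s]$. The map $y\mapsto s[y]$ is monotone, positively homogeneous, and Lipschitz in the supremum norm. Every plan has $s=s[z]$.

\begin{lemma}\label{lem:lift}
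Let $(Q,z)$ be a plan with $s\le z_0$. Let $(Q',y)$ be its image under a measurable map that fixes $(0,z_0)$ and keeps the relief within its bounds, and put $s'=s[y]$. Suppose that $s'\le z_0$, that $y\le s'+E_{\max}$, and that $Q'\le\bar Q(y)$ on $\{y>s'\}$. Then $(Q',y\vee s')$ is a plan of no greater size, with value at least $\Rev(Q')-\E D(y)$.
\end{lemma}

\begin{proof}
The constraints and the bound on size are immediate. Since $D$ decreases on $[0,z_0]$, we have $D(y\vee s')\le D(y)$.
\end{proof}

\step{Step 1. An optimal plan exists.} The admissible triples $(s,Q,z)$ form a compact set, because $s\le xE_{\max}$ and $\bar Q$ is continuous. The mean-field condition and the bound on size are preserved under weak limits. If $Q_n\to Q$ in law, then the probabilities in the definition of $\Rev$ converge for almost every $q$. By Fatou's lemma and the semicontinuity of $A$ and $B$, the value is upper semicontinuous. Hence it attains its maximum. Let $(Q,z)$ be any optimal plan.

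\step{Step 2. The plan satisfies $s<z_0$ and \eqref{eq:key}.} Suppose that $s>z_0$. For $\rho<1$ close to $1$, the pair $(Q,\rho z)$ is a plan of the same size, with spillover $\rho s$. The derivative of its value at $\rho=1$ is $-\E[zD'(z)-sD'(s)]$. This is negative, since $zD'(z)$ is strictly increasing on $[z_0,\infty)$, $z\ge s$, and $\E z>s$. Lowering $\rho$ therefore raises the value, a contradiction.

Thus $s\le z_0$. Let $C=\{Q>\bar Q(z)\}$, which is contained in $\{z=s\}$. Keep $Q$, and set
\[
y=(1-\eps)s\ \text{ on }C,\qquad y=z_0\vee(1-\eps)z\ \text{ on }\{z>z_0\},\qquad y=z\ \text{ elsewhere}.
\]
Then $(1-\eps)z\le y\le z$, so $(1-\eps)s\le s[y]\le s$. In particular, $y\le s[y]$ on $C$. Since $z_0<E_{\max}$, Lemma~\ref{lem:lift} applies and gives $\E D(y)\ge\E D(z)$. Differentiating at $\eps=0$ yields $\E[\one_{C\cup\{z>z_0\}}zD'(z)]\le0$. Elsewhere $D'(z)\le0$, so \eqref{eq:key} follows. If $s=z_0$, then \eqref{eq:key} forces $z\equiv z_0$ and hence $s=tz_0$, which is impossible.

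\step{Step 3. Almost surely, $Q\ge\bar Q(z)$ on $\{z<z_0\}$.} On the event $\{z<z_0,\ Q<\bar Q(z)\}$, let $\hat z=\max\{w\le z_0:\bar Q(w)\ge Q\}>z$, and put $y=z+\eps(\hat z-z)$. Put $y=z$ elsewhere. For small $\eps$ we have $s\le s[y]<z_0$, so Lemma~\ref{lem:lift} applies. If the event had positive probability, the value would strictly increase.

\step{Step 4. The optimal value is attained by an outcome.} Replace $Q$ by $\max\{Q,\,0\wedge\bar Q(z)\}$. This does not lower the value or increase the size. Each resulting pair $(Q,z)$ is induced by some terms $(\alpha,r)$, as follows.
\begin{itemize}
\item If $z\ge z_0$, all terms with $\alpha=c(1-rk(z))$ and $r\in[0,1]$ induce $z$. Their reliefs range over an interval that contains $\bar Q(z)$ and the nonpositive value at $r=1$.
\item If $s<z<z_0$, then $Q=\bar Q(z)$ by Step~3, and we use the terms that define $\bar Q(z)$.
\item If $z=s$, then $\bar Q(s)\le Q\le\lambda/2$. We scale the terms that define $\bar Q(s)$ by a factor in $[0,1]$. These terms induce zero effort.
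\end{itemize}
The terms can be chosen measurably \cite[Theorem 18.13]{AB}, with the null contract assigned to $(0,z_0)$. Choose premiums so that $P=T(Q)$, with the coupling and the function $T$ of Lemma~\ref{lem:rev}. This is an outcome with at most $K$ contracts and with $J=V$.

Consequently, $K$-optimal outcomes exist, and each of them gives an optimal plan with $J=V$ and $\E P=\Rev(Q)$. Step~2 completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:security} and Proposition~\ref{prop:noise}}\label{app:security}

\begin{proof}[Proof of Theorem~\ref{thm:security}]
We first exclude $z\equiv z_0$. The constant plan $(\bar Q(z_0),z_0)$ has positive value, so an optimal plan has $\Rev(Q)>0$. If $z\equiv z_0$, set $Q'=(1+\eps)Q^+$ and $y=\max\{w\le z_0:\bar Q(w)\ge Q'\}$. By \eqref{eq:Qbar}, $y=z_0-O(\eps)$ uniformly. Lemma~\ref{lem:lift} gives a plan of value at least $(1+\eps)\Rev(Q)-O(\eps^2)$, a contradiction. Together with \eqref{eq:key}, this shows that $\Pp(z<z_0)>0$.

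Let $\eta(z)=z\mu''(z)/|\mu'(z)|$ and $h(z)=\eta(z_0)(\mu(z)-\mu(z_0))+zD'(z)$. Then
\[
h'(z)=|\mu'(z)|\big(\eta(z)-\eta(z_0)\big)+D'(z).
\]
Under (C1), this has the strict sign of $z-z_0$. Hence $h>0$ except at $z_0$, where it vanishes. By \eqref{eq:key},
\[
\eta(z_0)\big(\E\mu(z)-\mu(z_0)\big)\ge\E h(z)>0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Let $\bar D$ be the maximum of $D$ on $[0,(1+x)E_{\max}]$. The profit from an agent lies in $[P-\bar D,P]$. Type~1 has mass $1-a$, noise $\sigma_1=0$, and $\gamma_1=8(\bar D+1)/\lambda$. Type~2 has mass $a$, noise $\sigma_2^2=\lambda/(4c^2)$, and $\gamma_2=a^{-2}$. Write $Q_i$ for the relief that a contract gives to type $i$.

Offer the terms $(\alpha,r)=(c,\sqrt3/2)$ at $P=\gamma_1\lambda/8$. They have $Q_1=\lambda/8$ and $Q_2=0$. Also offer $(\alpha,r)=(0,0)$ at $P=\gamma_2\lambda/2$. For small $a$, this menu has an outcome with profit at least $a\gamma_2\lambda/2+1-a(1+\bar D)$.

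Consider an outcome within $1/4$ of the supremum, and let $u_2\ge0$ be the gain of type~2. Its profit is at most $a(\gamma_2\lambda/2-u_2)+\E[\one_{\{\text{type }1\}}\gamma_1Q_1]$. For small $a$, the last expectation is therefore at least $1/2$, and $u_2\le\gamma_1\lambda/(2a)$. A contract bought by type~1 has $P\le\gamma_1\lambda/2$ and $\gamma_2Q_2-P\le u_2$. Hence it has $Q_2\le a\gamma_1\lambda$.

Take any weak limit of the laws of $(s,\alpha,r,z)$ as $a\to0$. In the limit, $z$ is a best response, $\alpha\ge2c\sqrt{1-r^2}$ almost surely, and $\Pp(r<1)>0$. Thus $\alpha+rc\ge c$, strictly when $r<1$. It follows that $z\ge z_0$, strictly when $r<1$. Every such limit has $\E\mu(z)<\mu(z_0)$, which proves the claim for small $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:welfare}}\label{app:welfare}

The two parts of the threshold enter through the following inequalities.

\begin{lemma}\label{lem:int}
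If {\rm(C2)} holds and $\nu\ge\nu_1$, then for $0\le z<z_0$,
\[
\frac{\bar Q(z)D'(z)}{\bar Q'(z)}\ \ge\ D(z)+ct(z_0-z).
\]
\end{lemma}

\begin{proof}
Write $k=k(z)>1$, $k'=k'(z)$, and $n=\nu+k^2$. By \eqref{eq:Qbar}, the left side equals $c(k-1)n(n-1)/(2k|k'|)$. By (C2), $|k'(w)|/k(w)^2\ge|k'|/k^2$ for $w\in[z,z_0]$. The right side is therefore
\begin{align*}
c\int_z^{z_0}(k(w)-1+t)\,dw&\le\frac{ck^2}{|k'|}\int_1^k\frac{v-1+t}{v^2}\,dv\\
&=\frac{ck^2}{|k'|}\Big(\ln k-(1-t)\frac{k-1}{k}\Big)\le\frac{ck(k-1)(k-1+2t)}{2|k'|},
\end{align*}
where we used $\ln k\le(k^2-1)/(2k)$. It remains to show that $n(n-1)/k^2\ge k-1+2t$. The left side increases with $\nu$, so we may take $\nu=\nu_1<1$. Then
\[
\frac{n(n-1)}{k^2}=k^2+2\nu-1-\frac{\nu(1-\nu)}{k^2}\ge k^2-1+\nu(1+\nu)\ge k-1+2t. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:corner}
Let $\nu\ge\nu_2$, $s\le s_0$, and $g>0$. Put $S=\max_{s\le w\le z_0}\{g\bar Q(w)-D(w)\}$. If $g\lambda/2-D(s)\ge S$, then $S\ge ct(z_0-s)$.
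\end{lemma}

\begin{proof}
Let $y$ attain the minimum in \eqref{eq:nus}, and put $n=\nu+k(y)^2>1$. Then
\[
S\ge\frac{g\lambda}2\Big(1-\frac1n\Big)-D(y)\ge\big(S+D(s)\big)\Big(1-\frac1n\Big)-D(y),
\]
so $S\ge(n-1)D(s)-nD(y)$. The function $h(w)=(n-1)D(w)-nD(y)-ct(z_0-w)$ is convex, and $h(y)\le0$. The inequality $\nu\ge\nu_2$ says that $h(s_0)\ge0$. Since $s\le s_0<y$, convexity gives $h(s)\ge0$.
\end{proof}

We now prove (i) in Steps 1--3. Take a $K$-optimal outcome and its optimal plan $(Q,z)$. We have $s<z_0$, $J=V>0$, and $\gamma Q-P\ge0$. By \eqref{eq:W}, it suffices to prove
\begin{equation}\label{eq:goal}
V\ge ct\,\E[z_0-z].
\end{equation}
The right side equals $c(s_0-s)$, so we may assume that $s<s_0$.

\step{Step 1. Normalization of the zero-effort contracts.} Relief above $\bar Q(s)$ occurs only when $z=s$. For $q\in(\bar Q(s),\lambda/2)$, let $Q_q=\lambda/2$ on $\{Q>q\}$ and $Q_q=Q\wedge\bar Q(s)$ elsewhere. Then $(Q_q,z)$ is a plan of no greater size, and
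\[
\Rev(Q_q)=\Rev(Q\wedge\bar Q(s))+\big(\lambda/2-\bar Q(s)\big)B\big(\Pp(Q>q)\big).
\]
The average of this expression over $q$ is $\Rev(Q)$, so one of these plans is also optimal. Since \eqref{eq:goal} involves only $V$ and $z$, we may assume that $Q=\lambda/2$ on $C=\{Q>\bar Q(s)\}$.

Put $a=\Pp(C)$ and $I=\{z<z_0\}\setminus C$. By Step~3 of Appendix~\ref{app:exist}, $Q=\bar Q(z)$ on $I$. Define
\[
X=\int_0^{\bar Q(s)}\big[B(\Pp(Q>q))-B(a)\big]\,dq,\qquad Y=X-\E[\one_ID(z)].
\]
Then $\Rev(Q^+)=X+B(a)\lambda/2$. With $g=b(a)$, it follows that
\begin{equation}\label{eq:upper}
V\le Y+a\big(g\lambda/2-D(s)\big).
\end{equation}

\step{Step 2. Scaling the partial relief.} Outside $C$, multiply every positive relief by $1-\eps$. This lowers $\Rev$ by exactly $\eps X$. On $I$, let $y$ be the largest $w\le z_0$ with $\bar Q(w)\ge(1-\eps)\bar Q(z)$. Elsewhere let $y=z$. By \eqref{eq:Qbar}, $0\le y-z=O(\eps)$ uniformly. Thus $s\le s[y]<z_0$ for small $\eps$, and Lemma~\ref{lem:lift} applies. Optimality gives $\eps X\ge\E[\one_I(D(z)-D(y))]$. Divide by $\eps$ and use dominated convergence to obtain
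\[
X\ge\E\big[\one_I\,\bar Q(z)D'(z)/\bar Q'(z)\big].
\]
By Lemma~\ref{lem:int},
\begin{equation}\label{eq:Y}
Y\ge ct\,\E[\one_I(z_0-z)].
\end{equation}

\step{Step 3. Truncating the relief.} Let $z^*$ maximize $g\bar Q-D$ on $[s,z_0]$. Let $S$ be the maximum, and put $Q^*=\bar Q(z^*)$. Define
\[
(Q',y)=(Q^*,z^*)\ \text{ on }\{Q>Q^*\},\qquad (Q',y)=(Q^+,z\wedge z_0)\ \text{ elsewhere}.
\]
We have $C\subset\{Q>Q^*\}\subset C\cup I$, since $Q\le\bar Q(z_0)\le Q^*$ when $z\ge z_0$. Also $y\le z_0$ and $Q'\le\bar Q(y)$ everywhere, so Lemma~\ref{lem:lift} applies. By \eqref{eq:B},
\begin{align*}
\Rev(Q')&=X+B(a)Q^*-\int_{Q^*}^{\bar Q(s)}\big[B(\Pp(Q>q))-B(a)\big]\,dq\\
&\ge X+agQ^*-g\,\E[\one_I(Q-Q^*)^+].
\end{align*}
On $I\cap\{Q>Q^*\}$, the choice of $z^*$ gives $g(Q-Q^*)\le D(z)-D(z^*)$. Subtracting $\E D(y)$ and using optimality, we obtain
\begin{equation}\label{eq:lower}
V\ge Y+aS .
\end{equation}
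If $a>0$, then \eqref{eq:upper} and \eqref{eq:lower} give $g\lambda/2-D(s)\ge S$, and Lemma~\ref{lem:corner} yields $S\ge ct(z_0-s)$. Whether or not $a>0$, \eqref{eq:Y} and \eqref{eq:lower} now give
\[
V\ge ct\,\E[\one_I(z_0-z)]+act(z_0-s)=ct\,\E(z_0-z)^+.
\]
This proves \eqref{eq:goal}, and hence (i).

\step{Step 4. Proof of (ii).} Let all agents have the same risk aversion $\gamma$, and let $\gamma\to0$. All estimates are uniform in $K$. Here $\Rev(Q)=\gamma\,\E Q$, so an optimal outcome leaves no rent and earns $\E[\gamma Q-D(z)]$. Since this is positive, $\E D(z)\le\gamma\lambda/2$, and so $s\to s_0$. For small $\gamma$, an agent with $z=s$ therefore contributes a negative amount.

Every maximizer $z_\gamma$ of $\gamma\bar Q-D$ on $[0,\infty)$ tends to $z_0$ and satisfies $\gamma\bar Q'=D'$. By \eqref{eq:Qbar},
\[
z_0-z_\gamma=\frac{\gamma\lambda}{c(1+\nu)^2}+o(\gamma),\qquad \gamma\bar Q(z_\gamma)-D(z_\gamma)=\frac{\gamma\lambda\nu}{2(1+\nu)}+o(\gamma).
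\]
A single contract attains this maximum. Hence, in every $K$-optimal outcome, $z$ is almost surely such a maximizer. By \eqref{eq:W},
\[
\mathcal W=\frac{\gamma\lambda}{2(1+\nu)^2}\big(\nu(1+\nu)-2t\big)+o(\gamma).
\]
This is negative for small $\gamma$ when $\nu<\nu_1$.

\step{Step 5. Proof of (iii).} Since $\nu<\nu_2$, we can choose $g$ with
\[
\max_{s_0\le y\le z_0}(\nu+k(y)^2)\big(D(s_0)-D(y)\big)<\frac{g\lambda}2<D(s_0)+ct(z_0-s_0).
\]
Put $G=g\lambda/2-D(s_0)$. By \eqref{eq:Qbar} and the monotonicity of $\bar Q$,
\begin{equation}\label{eq:G}
0<\max_{y\ge s_0}\{g\bar Q(y)-D(y)\}<G<ct(z_0-s_0).
\end{equation}
Let a mass $a$ have risk aversion $g$, let the rest have risk aversion $a^2$, and let $a\to0$. Selling full coverage with $\alpha=0$ to the high type alone earns $aG+o(a)$.

Consider a $1$-optimal outcome. Its revenue is $O(a)$, so $\E D(z)=O(a)$ and $s\to s_0$. Let its contract induce $(Q,z)$ and have a mass $a'$ of buyers. Positive profit requires $Q>0$. If $a'>a$, the revenue is at most $a^2\lambda/2$, which is too small. So $a'\le a$, $P=gQ$, and $J=a'(gQ-D(z))$. By \eqref{eq:G} and continuity, optimality forces $z=s$ for small $a$, together with $a'=a+o(a)$ and $J=aG+o(a)$. There are no rents, so \eqref{eq:W} gives
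\[
\mathcal W=a\big(G-ct(z_0-s_0)\big)+o(a)<0 .
\]

\step{Step 6. The universal form of the threshold.} Condition \eqref{eq:return} says that $D(s_0)\ge c(z_0-s_0)$. Taking $y=z_0$ in \eqref{eq:nus} gives $\nu_2\le ct(z_0-s_0)/D(s_0)\le t<\nu_1$. The last assertion of the theorem now follows from (i) and (ii). \qed

\subsection{Proof of Corollary~\ref{cor:comp}}\label{app:comp}

In a competitive outcome, each agent maximizes $\gamma Q-D(z)$ over the pairs that contracts can induce. If $s\ge z_0$, every agent chooses $(\lambda/2,s)$, and then $s=ts$, which is impossible. Thus $s<z_0$. No agent chooses $z>z_0$, so $s\le s_0$.

Let $\nu\ge\nu^*$. We claim that every agent has $\gamma Q-D(z)\ge ct(z_0-z)$. This is clear if $z=z_0$. If $s<z<z_0$, then $Q=\bar Q(z)$ and $\gamma=D'(z)/\bar Q'(z)$, so the claim is Lemma~\ref{lem:int}. If $z=s$, then $Q=\lambda/2$, and the claim follows from Lemma~\ref{lem:corner} with $g=\gamma$. By \eqref{eq:J} and \eqref{eq:W}, $\mathcal W\ge0$.

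If $\nu<\nu_1$, take the population of Step~4 above. Assigning $(\bar Q(z_\gamma),z_\gamma)$ to everyone at a break-even premium is competitive, and it has the same negative $\mathcal W$. If $\nu<\nu_2$, take the population of Step~5. Assign $(\lambda/2,s)$ to the high type, and assign to the low type a maximizer as in Step~4, which is $z_0-O(a^2)$. By \eqref{eq:G}, break-even premiums make this competitive for small $a$. The expansion of $\mathcal W$ is the same as in Step~5. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}\label{app:variance}

Fix $M>1$, and let $\eps\to0$. The implicit constants may depend on $M$. Put $\bar\gamma=M\eps$ and $\theta=1/(1+\sqrt\eps/M)$. The population has density $\theta\eps\gamma^{-2}$ on $[\eps,\bar\gamma)$ and an atom of mass $m=\theta(1+\sqrt\eps)/M$ at $\bar\gamma$. Write $L=\{\gamma<\bar\gamma\}$.

Let $F(\gamma)=\min_{z\ge0}\{D(z)+\frac\gamma2\lambda(z)\}$, with minimizer $z^\circ(\gamma)$. Near $\gamma=0$, the function $F$ is $C^2$, and
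\[
F'=\tfrac12\lambda(z^\circ),\qquad z^\circ(\gamma)=z_0+\zeta\gamma+o(\gamma),\qquad \zeta=\frac{|\lambda'(z_0)|}{2\mu''(z_0)}>0 .
\]
For small $\eps$, the no-insurance equilibrium has $z=z^\circ(\gamma)$ and spillover $s^\circ=t\,\E z^\circ$.

\step{Step 1. An identity for profit.} Consider outcomes with $J\ge0$. Comparing with an uninsured agent who chooses $s\vee z_0$, and using \eqref{eq:profit}, gives $\E D(z)\le D(s\vee z_0)+O(\eps)$. Along any subsequence with $s\to\bar s$, the constraint $z\ge s$ forces $z\to\bar s\vee z_0$ in probability. Then $\bar s=t(\bar s\vee z_0)$, so $\bar s=s_0$. Thus $s\to s_0$, uniformly over such outcomes. In the rest of the proof, $s$ lies in a fixed small neighborhood of $s_0$.

Add $cs-cz_0-\mu(z_0)$ to all costs, so that the outside option costs $F(\gamma)$. Let $U(\gamma)$ be the infimum of the cost over the menu and over efforts, and put $u=F-U\ge0$. The function $U$ is concave and Lipschitz, and $U'(\gamma)=R/2$ almost surely on $L$. An agent's gain over the no-insurance equilibrium is
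\begin{equation}\label{eq:gain}
u(\gamma)-c(s^\circ-s).
\end{equation}
By \eqref{eq:profit}, the profit from an agent is $S-u(\gamma)$, where $S=F(\gamma)-D(z)-\frac\gamma2R$.

Let $S^*$ be the maximum of $S$ for type $\bar\gamma$, over all terms $(\alpha,r)$ and optimal efforts. It exists by compactness. Terms with $\alpha=c(1-r)$ and a fixed $r<1$ close to $1$ induce $z=z_0+O(\eps)$ and a value of $R$ bounded away from $\lambda(z_0)$ from below. Hence, for some constant $d>0$,
\begin{equation}\label{eq:Sstar}
d\bar\gamma\le S^*\le\tfrac12\lambda(z_0)\bar\gamma .
\end{equation}
If $S\ge0$, then $z=z_0+O(\sqrt\eps)$, so the effort is interior and is characterized by equality in \eqref{eq:FOC}. Therefore $S^*$ and its maximizers do not depend on $s$.

On $L$ we have $S=D(z^\circ)-D(z)+\gamma u'(\gamma)$, and
\[
\int_\eps^{\bar\gamma}(\gamma u'-u)\,\theta\eps\gamma^{-2}\,d\gamma=\theta\big(u(\bar\gamma)/M-u(\eps)\big).
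\]
Put $\bar J=\E[\one_LD(z^\circ)]+mS^*=mS^*+O(\eps^2)$. We obtain
\begin{equation}\label{eq:gap}
\bar J-J=\E[\one_LD(z)]+\E[\one_{L^c}(S^*-S)]+\frac{\theta\sqrt\eps}{M}u(\bar\gamma)+\theta u(\eps).
\end{equation}
All four terms on the right are nonnegative.

\step{Step 2. A menu with $\bar J-J=O(\eps^{5/2})$.} Fix a large constant $A$. For $g\in[0,\bar\gamma]$, consider the terms
\[
r(g)=1-Ag,\qquad \alpha(g)=cAg+\tfrac12g\,r(g)^2\lambda'(z_0)\in[0,c].
\]
Let $z(\gamma,g)$ and $R(\gamma,g)$ be the protection and the retained variance of type $\gamma$ under these terms. By \eqref{eq:FOC} and the implicit function theorem, both are $C^1$ near $(0,0)$. Moreover, $z(g,g)=z_0$ and $z(\gamma,0)=z^\circ(\gamma)$. Thus $\partial_gz(0,0)=-\zeta$, and
\[
\partial_gR(0,0)=-2A\lambda(z_0)+\zeta|\lambda'(z_0)|<0
\]
for large $A$. For small $\eps$, $R(\gamma,g)$ is therefore decreasing in $g$ on $[0,\bar\gamma]^2$.

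Define $U(\gamma)=F(\eps)+\frac12\int_\eps^\gamma R(v,v)\,dv$. For $g\in[\eps,\bar\gamma)$, price the terms indexed by $g$ so that they cost $U(g)$ to type $g$. By the envelope theorem, their cost to type $\gamma$ is
\[
U(g)+\tfrac12\int_g^\gamma R(v,g)\,dv\ \ge\ U(\gamma).
\]
Also $u(\eps)=0$, and $u'(\gamma)=\frac12(R(\gamma,0)-R(\gamma,\gamma))$ is nonnegative and $O(\eps)$. Hence $u\ge0$ and $u(\bar\gamma)=O(\eps^2)$.

Add a contract that attains $S^*$, priced to cost $U(\bar\gamma)$ to type $\bar\gamma$. By \eqref{eq:Sstar}, it leaves that type a variance of at most $\lambda(z_0)-2d$. It leaves every lower type a variance of at most $\lambda(z_0)-d$ for small $\eps$. Indeed, if $r=0$ the variance does not depend on the type, and if $r>0$ then \eqref{eq:FOC}, divided by $r$, shows that the types' protections differ by $O(\eps)$. Since $R(v,v)=\lambda(z_0)+O(\eps)$, no lower type prefers this contract.

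The protections just assigned do not depend on $s$. We set $s=t\,\E z=s_0+o(1)$ and choose the premiums for this $s$. The result is an outcome in which only the third term of \eqref{eq:gap} can be nonzero. That term is $O(\eps^{5/2})$.

\step{Step 3. Every nearly optimal outcome lowers the spillover.} Take $\delta=\eps^{5/2}$ and any outcome with $J\ge J^*-\delta$. By Step~2, $J>0$, and each term of \eqref{eq:gap} is $O(\eps^{5/2})$. The first term gives
\[
\E[\one_L|z-z_0|]=O(\eps^{5/4}).
\]
The last two terms give $u(\eps)+u(\bar\gamma)=O(\eps^2)$. Since $U$ is concave and $F''$ is bounded, it follows that $u=O(\eps^2)$ uniformly on $[\eps,\bar\gamma]$.

Suppose that an agent of type $\bar\gamma$ has $z>z^\circ=z^\circ(\bar\gamma)$. Then \eqref{eq:FOC} also holds at $z^\circ$. Because $r\le1$, we can lower $\alpha$ to a nonnegative value at which it holds with equality at $z^\circ$. This raises $S$ by at least
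\[
D(z)+\tfrac{\bar\gamma}2\lambda(z)-D(z^\circ)-\tfrac{\bar\gamma}2\lambda(z^\circ),
\]
which is at least a fixed positive multiple of $(z-z^\circ)^2$. The second term of \eqref{eq:gap} therefore gives $\E[\one_{L^c}(z-z^\circ)^+]=O(\eps^{5/4})$. Combining these estimates,
\[
s^\circ-s=t\,\E[z^\circ-z]\ \ge\ t\,\E[\one_L(z^\circ-z_0)]-o(\eps)=t\zeta\eps\ln M-o(\eps).
\]

\step{Step 4. Conclusion.} By \eqref{eq:gain}, every agent loses at least $ct\zeta\eps\ln M-o(\eps)$. By \eqref{eq:Sstar} and \eqref{eq:gap},
\[
J^*\le\bar J\le\tfrac12\lambda(z_0)\eps+o(\eps).
\]
Choose $M$ with $ct\zeta\ln M>\Lambda\lambda(z_0)$, and then choose $\eps$ small. This proves (i).

For (ii), offer only the contract that attains $S^*$, priced to leave no rent to type $\bar\gamma$. As in Step~2, the lower types decline it. It earns $mS^*=\bar J-O(\eps^2)$, and $mS^*\ge d\eps-o(\eps)$ by \eqref{eq:Sstar}. Its share of $J^*$ therefore tends to $1$. \qed

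\end{document}
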